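# Learning rates and limits in representation insensitive immediate prediction under exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subject predicts the next term of an infinite sequence of categorical observations, using lower previsions that are regularly exchangeable and representation insensitive. We ask how closely her predictions must follow the observed frequencies. If her lower probability function has a positive limit, we show that the limiting lower and upper probabilities of an event have the same likelihood. They need not coincide: we construct systems that give positive lower probability to every observed event, and whose imprecision never disappears. Specific systems with this positivity property do learn the frequencies. For mixing systems, in which the hyper-parameter of the Imprecise Dirichlet-Multinomial Model becomes a sequence $s_n$, we find the critical growth exponent. Every non-vacuous regularly exchangeable mixing system has $s_n=O(\sqrt n)$, and every regularly varying sequence with index in $(0,1/2)$ occurs, up to asymptotic equivalence. This settles a question of De Cooman, Miranda and Quaeghebeur.

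*Key words:* Immediate prediction, lower prevision, exchangeability, representation insensitivity, Imprecise Dirichlet-Multinomial Model, specificity, learning rate.

## 1 Introduction

Suppose a subject has seen an event occur in a fraction $x$ of $n$ observations, and is asked for her lower and upper probability that it will occur next time. She regards the order of the observations as irrelevant. She also wants her answer to be unaffected by how the outcomes are named or grouped. When $n$ is large, how much freedom is left to her?

The standard model with these properties is the Imprecise Dirichlet-Multinomial Model (IDMM) of Walley and Bernard [2,3]. Its predictive interval contains $x$ and has width $s/(n+s)$, for a fixed $s>0$. De Cooman, Miranda and Quaeghebeur [1] formalised the two requirements as (regular) exchangeability and representation insensitivity, and asked how close they come to determining the IDMM. They introduced *mixing* systems, where $s$ is replaced by a sequence $s_n$, and proved that regular exchangeability makes this sequence non-decreasing. They left open whether it can increase at all, and whether infinite exchangeability leads to stronger conclusions [1, Section 6, questions (iii) and (v)].

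De Cooman, De Bock and Diniz [4] later developed a theory for predicting any number of future observations, and exhibited infinite families of representation insensitive and specific inference systems. Their invariance requirement covers all these predictions, and is stronger than the one in [1]. In precise probability, the related classical results are Johnson's characterisation of Dirichlet prediction [5] and the uniform consistency theorem of Diaconis and Freedman [6], which starts from a positivity condition on the prior. Here the conditions concern only the immediate predictions, and we have to find out whether suitable priors exist.

Section 2 recalls the framework. In Section 3 we prove that positive limiting lower and upper probabilities must have equal likelihood. Section 4 shows that they can nevertheless differ. In Section 5 we show that the powers $s_n\asymp n^\gamma$ available to regularly exchangeable mixing systems on infinite sequences are exactly those with $0\le\gamma<1/2$, except that we leave $\gamma=1/2$ undecided. The Conclusions list what remains open. All proofs are in the Appendix.

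## 2 Predictive systems for infinite sequences

We use the definitions of [1], with no bound on the number of observations. A *predictive system* specifies a coherent lower prevision $\underline P_{\mathscr X}(\cdot|\boldsymbol m)$ on the gambles on $\mathscr X$, for every non-empty finite set $\mathscr X$ and every count vector $\boldsymbol m\in\mathbb N_0^{\mathscr X}$. We write $n=\sum_v m_v$ and $m_B=\sum_{v\in B}m_v$. See [7] for lower previsions.

The system is *regularly exchangeable* if, for every $\mathscr X$ and $N$, its predictions for $n<N$ are the lower envelopes of the predictions of some set of exchangeable laws on $\mathscr X^N$, each of which gives positive probability to all samples of length $N-1$. The systems we construct have a stronger property: a single set of priors on the open simplex serves for all $N$.

The system is *representation insensitive* if $\underline P_{\mathscr X}(f|\boldsymbol m)$ depends only on the range of $f$ and on how often each value of $f$ has been observed. The lower probability of a non-trivial event seen $k$ times in $n$ is then a number $\varphi(n,k)$, and $\varphi$ is the *lower probability function*. It satisfies
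$$\frac{\varphi(n,k)}{k}\ \text{ and }\ \frac{1-\varphi(n,k)}{n-k}\quad\text{are non-decreasing in }k. \tag{1}$$
To see this, take $n$ categories observed once each, and one that is unobserved. The indicator of a set of $l$ observed categories is $l/k$ times the average of the indicators of its $k$-element subsets. Now use super-additivity of lower previsions and sub-additivity of upper previsions. In particular $\varphi(n,k)\le k/n$.

We say that such a system *learns the frequencies* if $\max_k[k/n-\varphi(n,k)]\to0$. This makes $\underline P_{\mathscr X}(f|\boldsymbol m)$ approach the sample mean of $f$, uniformly in $\mathscr X$, in the sample, and in gambles with $0\le f\le1$.

## 3 The equal likelihood law

### 3.1 An inequality for blocks of observations

Let $\mathscr X=\{0,1\}$, and write $m=(a,b)$ for a sample with $a$ zeros and $b$ ones. The lower and upper probabilities of a one are
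$$\underline q(m)=\varphi(a+b,b),\qquad \overline q(m)=1-\varphi(a+b,a).$$
Put $\mathrm{KL}(x\|t)=x\log\frac xt+(1-x)\log\frac{1-x}{1-t}$.

For $m_1\le m_0$, arrange the $\ell$ observations leading from $m_1$ to $m_0$ in uniformly random order. Let $M_i$ be the count vector after $i$ of them, and $\xi_i$ the fraction of ones among the remaining $\ell-i$.

**Proposition 1** *Consider a regularly exchangeable and representation insensitive system with $0<\underline q(m)\le\overline q(m)<1$ for all $m_1\le m\le m_0$. Put $\Delta(y,t)=\mathrm{KL}(y\|t)-\mathrm{KL}(y\|\overline q(m_0))$. Then*
$$\sum_{i=0}^{\ell-1}E\max\bigl\{\Delta(\xi_i,\underline q(M_i)),\ \Delta(\xi_i,\overline q(M_i))\bigr\}\ge0. \tag{2}$$

All our restrictions on learning come from this inequality.

### 3.2 Limiting lower and upper probabilities

**Theorem 2 (Equal likelihood)** *Consider a regularly exchangeable and representation insensitive system such that $\varphi_\infty(x):=\lim_n\varphi(n,\lfloor nx\rfloor)$ exists and is positive for all $x\in(0,1)$. Then for all such $x$,*
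$$\mathrm{KL}\bigl(x\,\|\,\varphi_\infty(x)\bigr)=\mathrm{KL}\bigl(x\,\|\,1-\varphi_\infty(1-x)\bigr). \tag{3}$$
*Equivalently, there is a function $\lambda\ge0$ with $\lambda(x)=\lambda(1-x)$ such that*
$$\varphi_\infty(x)=\frac{e^{x\lambda(x)}-1}{e^{\lambda(x)}-1}, \tag{4}$$
*where the right-hand side is read as $x$ if $\lambda(x)=0$.*

Thus the likelihood $t^x(1-t)^{1-x}$ takes the same value at both ends of the limiting predictive interval. The number $\lambda(x)$ is the width of that interval on the log-odds scale. The theorem excludes, as limits, both fixed contaminations of the observed frequencies and constant odds-ratio neighbourhoods of them.

A system is *specific* [1, Eq. (12)] if conditioning $\underline P_{\mathscr X}(\cdot|\boldsymbol m)$ on a proper subset $A$ with $m_A>0$ gives $\underline P_A(\cdot|\boldsymbol m|_A)$. When $\varphi(n,1)>0$, this conditioning amounts to applying Bayes's rule to every dominating linear prevision.

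**Corollary 3** *A regularly exchangeable, representation insensitive and specific system with $\varphi(n,1)>0$ for all $n\ge1$ learns the frequencies.*

The corollary does not assume that a limit exists.

## 4 Must a subject learn the frequencies?

One might suspect that (3) only ever holds because both sides vanish. This is not so.

**Theorem 4** *Let $h$ be smooth and positive on $[0,1]$, with $h(x)=h(1-x)$ and $h''<0$. For every sufficiently large $\Lambda$ there is a regularly exchangeable and representation insensitive system, with $\varphi(n,1)>0$ for all $n\ge1$, whose limit $\varphi_\infty$ is given by (4) with $\lambda=1/(\Lambda h)$.*

Such a subject reacts to her very first observation, and her predictive intervals can be made eventually as narrow as we wish. Yet at no frequency in $(0,1)$ do they shrink to a point.

The main difficulty is that representation insensitivity is an exact identity. For each sample we need priors that reach the prescribed bound at that sample, while respecting the bounds at all other samples of all sizes. We use priors that have very little mass in an interval around the observed frequency.

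## 5 Mixing predictive systems

A *mixing system* is vacuous for $n=0$, and for $n\ge1$ is given by
$$\underline P_{\mathscr X}(f|\boldsymbol m)=\varepsilon_n\sum_v\frac{m_v}{n}f(v)+(1-\varepsilon_n)\min f,\qquad \varepsilon_n=\frac n{n+s_n}, \tag{5}$$
with $s_n\in[0,\infty]$. All mixing systems are representation insensitive. Under regular exchangeability $s_n$ is non-decreasing, so that $\varepsilon_1=0$ gives the vacuous system [1, Section 5.1].

### 5.1 How fast can the hyper-parameter grow?

**Theorem 5** *In a non-vacuous regularly exchangeable mixing system, $\varepsilon_n$ is non-decreasing and $s_n=O(\sqrt n)$.*

So a single non-vacuous prediction commits the user of a mixing system to imprecision $O(n^{-1/2})$. By Theorem 4, this conclusion fails without the mixing assumption.

### 5.2 Mixing systems other than the IDMM

**Theorem 6** *Let $0<\gamma<1/2$, and let $S:[1,\infty)\to(0,\infty)$ be twice continuously differentiable, with*
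$$\frac{d}{dt}\log S(e^t)\to\gamma,\qquad\frac{d^2}{dt^2}\log S(e^t)\to0\qquad(t\to\infty).$$
*For every sufficiently large integer $r$, the mixing system with*
$$s_n=r+S(n+r+1),\qquad n\ge1,$$
*is regularly exchangeable.*

For instance, we may take $S(t)=ct^\gamma$ with any $c>0$. More generally, every regularly varying sequence of index $\gamma$ is asymptotically equivalent to a function $S$ as above [8, Theorems 1.8.2 and 1.9.5]. It is therefore asymptotically equivalent to the sequence $s_n$ of a regularly exchangeable mixing system.

It follows that the exponent in Theorem 5 cannot be lowered. Truncating these systems also answers question (iii) of [1] affirmatively for every horizon $N\ge3$.

## 6 Conclusions

In immediate prediction, regular exchangeability and representation insensitivity do not force a subject to learn the frequencies. They do force any positive limiting interval to be a likelihood interval. Among mixing systems they leave room for a continuum of learning rates besides that of the IDMM, with a threshold at $n^{-1/2}$.

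Three questions remain. (i) Is $s_n\asymp\sqrt n$ attainable? (ii) Can $s_1$ be taken small in Theorem 6? Our proof gives no explicit value for $r$. (iii) Exactly which symmetric functions $\lambda$ occur in (4)? Theorem 4 provides an infinite-dimensional family, but not a full converse to Theorem 2.

## Appendix: Proofs of main results

Notation introduced in a proof is local to it and its lemmas. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\mathrm B$ is the Beta function.

### Proof of Proposition 1

Write $q=\overline q(m_0)$ and $m_0-m_1=(a,b)$. For each large $N$, choose a law from the defining set whose prediction at $m_0$ is within $1/N$ of $q$. Condition it on a sample with counts $m_1$, and pass to a diagonal limit. The limit is infinitely exchangeable, so it has a de Finetti measure $\mu$ on $[0,1]$.

All paths from $m_1$ to $m_0$ have probabilities bounded away from zero. The limiting predictions $q(m)$ therefore lie in $[\underline q(m),\overline q(m)]$ for $m_1\le m\le m_0$, and $q(m_0)=q$.

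Let $p=\int u^b(1-u)^a\,d\mu$. The posterior at $m_0$ has mean $q$, and it gives the convex function $u^{-b}(1-u)^{-a}$ expectation at most $1/p$. By Jensen's inequality, $p\le q^b(1-q)^a$.

Along any path, $p$ is the product of the successive predictions. Take logarithms and average over the paths. Given $M_i$, the next observation is a one with probability $\xi_i$, so $\sum_iE\Delta(\xi_i,q(M_i))\ge0$. Since $\Delta(y,\cdot)$ is convex, (2) follows. □

### Proof of Theorem 2

By (1), both $\varphi_\infty(x)/x$ and $(1-\varphi_\infty(x))/(1-x)$ are non-decreasing. The first fact makes $\varphi_\infty$ strictly increasing, and the second excludes jumps. By monotonicity, the convergence to $\varphi_\infty$ is locally uniform.

Write $q_-(x)=\varphi_\infty(x)$ and $q_+(x)=1-\varphi_\infty(1-x)$. Suppose that $\mathrm{KL}(x\|q_+(x))>\mathrm{KL}(x\|q_-(x))$. Choose $\xi\in(x,q_+(x))$ so close to $x$ that $\mathrm{KL}(\xi\|q_+(x))>\mathrm{KL}(\xi\|q_-(x))$. For $x'<x$ close to $x$ we have $\xi<q_+(x')<q_+(x)$, and hence
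$$\max_\pm\mathrm{KL}(\xi\|q_\pm(x'))<\mathrm{KL}(\xi\|q_+(x)). \tag{6}$$

Fix a small $\delta>0$. Apply (2) with $m_0$ of size $n$ and frequency tending to $x$, and with a block of length $\ell=\lfloor\delta n\rfloor$ and frequency tending to $\xi$. If $i/\ell\to1-t$ with $0<t<1$, then in probability $\xi_i\to\xi$ and the frequency of $M_i$ tends to $(x-t\delta\xi)/(1-t\delta)<x$. By (6) and bounded convergence, the left-hand side of (2), divided by $\ell$, has a negative limit. This is a contradiction. Exchanging the two categories gives (3).

Finally, let $\lambda$ be the difference between the log-odds of $q_+$ and $q_-$. It is symmetric in $x$ and $1-x$. Equation (3) says that $q_+/q_-=e^{\lambda(1-x)}$ and $(1-q_+)/(1-q_-)=e^{-\lambda x}$. Solving these gives (4), and substitution gives the converse. □

### Proof of Corollary 3

For $a,b\ge1$ let
$$R(a,b)=\frac{a\,\overline q(a,b)}{b\,(1-\overline q(a,b))}\in[1,\infty).$$
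Take more than $a+b$ categories, each observed once, and disjoint sets $A$ and $B$ of sizes $a$ and $b$. By specificity, $R(a,b)$ is the maximum of $(p(B)/b)/(p(A)/a)$ over the dominating mass functions $p$. This ratio does not decrease if we keep only the most probable elements of $B$ and the least probable elements of $A$. So $R$ is non-increasing in both arguments, and it has a limit $\rho\in[1,\infty)$ as $\min(a,b)\to\infty$.

Hence $\varphi_\infty(x)=x/(x+\rho(1-x))$. Divide (3) by $x$ and let $x\to0$. This gives $\rho-1/\rho=2\log\rho$, so $\rho=1$. Monotonicity makes the convergence uniform. □

### Proof of Theorem 4

**The target bounds.** After rescaling we may assume $h\ge2$. For counts $(a,b)$ put
$$n=a+b,\quad x=\frac bn,\quad H=\frac{ab}{n}=nx(1-x),\quad W=(1+H)^{-1/4},\quad \lambda_n(x)=\frac1{\Lambda\,(h(x)-W)}.$$
For an equal likelihood interval of log-odds width $\lambda$, the odds of the upper endpoint are the observed odds multiplied by
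$$\rho(x,\lambda)=\frac{(e^{\lambda x}-1)/x}{(1-e^{-\lambda(1-x)})/(1-x)}=1+\frac\lambda2+O(\lambda^2).$$
Put $\overline r(a,b)=\rho(x,\lambda_n(x))$. The corresponding factor for the lower endpoint is $1/\overline r(b,a)$.

We claim that $\Theta_n(x):=1/(\rho(x,\lambda_n(x))-1)$ is concave on $[0,1]$ for all $n$, once $\Lambda$ is large. We have $1/(\rho-1)=2/\lambda+F(x,\lambda)$, with $F$ analytic near $[0,1]\times\{0\}$. Differentiating in $x$ at fixed $n$ gives $W''\ge(W')^2$. So the second derivative of $F(x,\lambda_n(x))$ is at most $C(1+W'')$, uniformly for large $\Lambda$. That of $2/\lambda_n$ is at most $-c\Lambda(1+W'')$. This proves the claim. From now on $\Lambda$ is large and fixed, and constants may depend on it.

For a measure $\mu$ on the log-odds axis of $u\in(0,1)$, put
$$p_\mu(a,b)=\int u^b(1-u)^a\,d\mu,\qquad r_\mu(a,b)=\frac{a\,p_\mu(a,b+1)}{b\,p_\mu(a+1,b)}.$$
Thus $r_\mu$ is the ratio of the predictive odds to the observed odds. Lebesgue measure $\mathcal L$ has $r_{\mathcal L}=1$.

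**Lemma 7** *There are constants $A\le A_0$ and $C_0$ with the following property. Whenever $H(m_0)\ge A_0$, there is a locally finite measure $\mu$, with constant density outside a bounded interval, such that $r_\mu(m_0)=\overline r(m_0)$ and, for all $a,b\ge1$,*
$$1/\overline r(b,a)\le r_\mu(a,b)\le\overline r(a,b)\ \text{ if }H\ge A,\qquad 1/C_0\le r_\mu(a,b)\le C_0\ \text{ if }H<A.$$

*Proof.* Let $n_0$, $x_0$ and $H_0$ refer to $m_0$. Measure the log-odds $\eta$ from that of $x_0$, and put
$$\kappa(\eta)=\frac{\log(1-x_0+x_0e^\eta)-x_0\eta}{x_0(1-x_0)}.$$
On bounded intervals its derivatives are bounded and $\kappa''\asymp1$, uniformly in $x_0$. Also $\kappa'(\eta)$ is an increasing affine function of $u$.

Describe $m$ by $\nu=n/n_0$ and by the log-odds $z$ of its frequency. Its likelihood is proportional to
$$k_m(\eta)=\exp\{\nu H_0[\kappa'(z)\eta-\kappa(\eta)]\}.$$
We need the predictive log-odds $Q_\mu=z+\log r_\mu$ to lie between $Z_-=z-\log\overline r(b,a)$ and $Z_+=z+\log\overline r(a,b)$. From the definition of $\lambda_n$, for $H\ge1$,
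$$\partial_zZ_\pm\asymp1,\qquad \mp\nu\,\partial_\nu Z_\pm\asymp H^{-1/4},\qquad \pm(Z_\pm-z)\asymp1. \tag{7}$$
The second derivatives of $Z_\pm$ are bounded near $(z,\nu)=(0,1)$. Their values $z_\pm$ at that point lie in $(-\frac12,\frac12)$ and satisfy $\kappa(z_-)=\kappa(z_+)$.

Let $e=H_0^{-1/2}$ and $\eta_-=z_-+e$. We take $\mu=\mu_++\mu_-+w_2\mathcal L$, where
$$\mu_+=\delta_{\eta_+}+\mathcal L|_{[z_++2e,\infty)},\qquad \mu_-=w_1\delta_{\eta_-}+\mathcal L|_{(-\infty,z_--2e]}.$$
The point $\eta_+\in[z_+,z_++C/H_0]$ and the weights $w_1,w_2$ are still to be chosen.

Write the posterior weights of $w_1\delta_{\eta_-}$ and $w_2\mathcal L$, relative to that of $\delta_{\eta_+}$, as $X_1\exp(H_0y_1)$ and $X_2\exp(H_0y_2)$, with $y_i(m_0)=0$. Using Stirling's formula for the second of these,
$$\begin{aligned}y_1&=-\nu\kappa'(z)(\eta_+-\eta_-)+(\nu-1)[\kappa(\eta_+)-\kappa(\eta_-)],\\ y_2&=\nu[\kappa^*(z)-\kappa'(z)\eta_+]+(\nu-1)\kappa(\eta_+)+O\bigl((1+|\log\nu|)/H_0\bigr),\end{aligned} \tag{8}$$
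for $|z|\le1$ and $\nu\ge\frac12$. Here $\kappa^*(z)=z\kappa'(z)-\kappa(z)\ge0$, and $\kappa(\eta_+)-\kappa(\eta_-)\sim|\kappa'(z_-)|e$. Near $m_0$ the derivatives of the error term are $O(1/H_0)$.

*The upper bound near $m_0$.* Consider the box $|z|,|\nu-1|\le H_0^{-3/5}$. The inequality $Q_\mu\le Z_+$ says that
$$f:=k_m(\eta_+)^{-1}\int[\kappa'(Z_+)-\kappa'(\eta)]\,k_m\,d\mu\ge0 .$$
In the box,
$$f=f_0+H_0^{-1}\sum_{i=1}^2B_i\exp(H_0\tilde y_i).$$
Here $f_0$ is $\kappa'(Z_+)-\kappa'(\eta_+)$ plus the contribution of the two half-lines, which is $O(\exp(-c\sqrt{H_0}))$ together with two derivatives. The constants satisfy $B_i\asymp H_0X_i$. The functions $\tilde y_i$ absorb the factors $\kappa'(Z_+)-\kappa'(\eta_-)$ and $\kappa'(Z_+)-\kappa'(z)$. They vanish at $m_0$ and differ from $y_i$ by $O(1/H_0)$ in $C^2$.

At $m_0$, in the coordinates $(z,\nu)$,
$$\nabla\tilde y_1=(z_--z_+,0)+O(e),\qquad\nabla\tilde y_2=(-z_+,\kappa(z_+))+O(1/H_0).$$
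So the $\tilde y_i$ are uniformly regular coordinates. By (7), the equation $-\nabla f_0=\sum_iB_i\nabla\tilde y_i$ has a positive solution, with $B_1\asymp1$ and $B_2\asymp H_0^{-1/4}$. This determines $w_1,w_2\in(0,1)$, and gives $\nabla f(m_0)=0$. The value $f(m_0)$ is positive for $\eta_+=z_+$, and negative for $\eta_+=z_++C/H_0$ with $C$ large. Choose $\eta_+$ to make it zero.

Since $\exp(t)-1-t\ge\frac14\min(t^2,|t|)$, Taylor's formula now gives, throughout the box and for large $H_0$,
$$f\ge\sum_i\Bigl[\tfrac14B_i\min(H_0\tilde y_i^2,|\tilde y_i|)-C\tilde y_i^2\Bigr]\ge0 .$$

*Reduction of the remaining bounds.* Let $H\ge A$. The function $\log k_m$ is concave and maximal at $z$, and its second derivative is of order $-H$ on $[z-3,z+3]$. Therefore
$$Q_{\mu_+}\ge z-C(e+H^{-1/3}),\qquad Q_{\mu_+}\le\max(z,z_+)+C(e+H^{-1/3})\ \text{ if }z\ge-1, \tag{9}$$
and the mirror statements hold for $\mu_-$.

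The prediction of a sum of measures lies between the predictions of its terms. For large $A$ and $A_0$, both $\mu_-$ and $\mathcal L$ satisfy the upper bound with a fixed margin. So for the upper bound it is enough that $\mu_+$ either satisfies it or is *negligible*, meaning that its share of $p_\mu(a+1,b)$ and of $p_\mu(a,b+1)$ is sufficiently small. For the lower bound the same applies to $\mu_-$.

Fix a small $c_0>0$. If $z\ge c_0$, then $\mu_+$ satisfies the upper bound by (7) and (9), and $\mu_-$ is negligible because $\kappa(z_-)=\kappa(z_+)$. The case $z\le-c_0$ is symmetric. So let $|z|\le c_0$, in which case $H\asymp\nu H_0$.

*The case $\nu\le\frac12$.* By (7), $Z_+(0,\nu)\ge z_++cH^{-1/4}$. So $\mu_+$ satisfies the upper bound if $z\ge-H^{-1/3}$. Otherwise it is negligible, because
$$\log(p_{\mu_+}/p_{\mu_-})=\nu H_0\kappa'(z)(z_+-z_-)+O(He+\log H)\le-cH^{2/3}.$$
The lower bound is symmetric.

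*The case $\nu\ge\frac12$.* Each half-line now has posterior weight $O(\exp(-c\sqrt{H_0}))$ relative to its neighbouring atom. On the left this holds because the distance between them is $3e$, with $3\nu\ge\frac32$ and $c_0$ small, while $-\log w_1\sim|\kappa'(z_-)|eH_0$. Hence $Q_{\mu_\pm}=\eta_\pm+O(\exp(-c\sqrt{H_0}))$.

Put $t=\min(\nu-1,1)$. By (7),
$$Z_\pm-z_\pm=c_1z\mp c_2\,tH_0^{-1/4},$$
where $c_1,c_2$ vary between fixed positive bounds. Recall also that $cH_0^{-5/4}\le X_i\le1$.

Suppose that $\mu_+$ violates the upper bound at a point outside the box. Then $c_1z\le c_2tH_0^{-1/4}+C/H_0$, and there are two possibilities.

- If $\nu-1>H_0^{-3/5}$, then (8) gives $y_2\ge c(\nu-1)$.
- Otherwise, either $\nu<1-H_0^{-3/5}$ and $z\le-c(1-\nu)H_0^{-1/4}$, or $|\nu-1|\le H_0^{-3/5}$ and $z<-H_0^{-3/5}$. In both cases $y_1\ge cH_0^{-17/20}$.

So $\mu_+$ is negligible.

Suppose that $\mu_-$ violates the lower bound at any point. Then $c_1z+c_2tH_0^{-1/4}\ge e/2$, and again there are two possibilities.

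- If $\nu-1\le H_0^{-1/3}$, then $z\ge ce$ and $y_1\le-ce$.
- Otherwise $z\ge-CtH_0^{-1/4}$, and $y_2-y_1\ge c(\nu-1)$.

So $\mu_-$ is negligible. This proves both bounds for $H\ge A$.

*Small counts.* For bounded $H$ and $a,b\ge1$, the log-odds of a Beta variable has a uniformly bounded density, and has mass at least $c$ outside every interval of length $2$. The measure $\mu$ has bounded mass on $[-1,1]$, and density between $1$ and $2$ elsewhere. So $p_\mu(a,b)\asymp\mathrm B(a,b)$, which bounds $r_\mu$ above and below. □

**Two representation insensitive systems.** For $n\ge1$ and $B\subseteq\mathscr X$, let $P^B$ be the linear prevision with masses proportional to $m_v[\Theta_n(m_B/n)+I_B(v)]$. Put $\underline P_1=\min_BP^B$. Then $\underline P_1(f|\boldsymbol m)\ge t$ if and only if
$$\Theta_n\Bigl(\frac1n\sum_vk_v\Bigr)\sum_vm_v(f(v)-t)+\sum_vk_v(f(v)-t)\ge0 \tag{10}$$
at all vertices of the box $0\le\boldsymbol k\le\boldsymbol m$. The vertex $\boldsymbol k=0$ forces $\sum_vm_v(f(v)-t)\ge0$, and then the left-hand side is concave in $\boldsymbol k$. So the condition is equivalent to (10) on the whole box. That condition is unchanged when categories with equal values of $f$ are pooled. Hence $\underline P_1$ is representation insensitive.

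The second system uses density ratio classes, as introduced by DeRobertis and Hartigan [9]. Let $\underline P_2$ be the lower envelope of the predictions of all priors proportional to $g(\theta)\,\mathrm{Dir}(d\theta|\boldsymbol\alpha)$, where $\alpha_v>0$, $\sum_v\alpha_v\le1$ and $1\le g\le R$. In computing $\underline P_2(f|\boldsymbol m)$ we may replace $g$ by its conditional expectation given $\sum_v\theta_vf(v)$ under $\mathrm{Dir}(\boldsymbol m+\boldsymbol\alpha)$. The aggregation property of Dirichlet laws then shows that $\underline P_2$ is representation insensitive. It is vacuous for $n=0$, and gives positive lower probability to observed events. It learns the frequencies, because Dirichlet variances are $O(1/n)$.

Let $\underline P=\min(\underline P_1,\underline P_2)$ for $n\ge1$, and let it be vacuous for $n=0$. This system is representation insensitive, and it has the required positivity and limit.

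**Regular exchangeability.** Let $\mathcal K(\boldsymbol m)$ be the convex cone generated by the mass functions that dominate $\underline P(\cdot|\boldsymbol m)$. It contains $\boldsymbol m+\boldsymbol\alpha$ for all $\boldsymbol\alpha$ as above. Given $B$, call $r>0$ *admissible* at $\boldsymbol m$ if the componentwise product $\boldsymbol m\,(I_{B^c}+rI_B)$ lies in $\mathcal K(\boldsymbol m)$. With $(a,b)=(m_{B^c},m_B)$, all of $[1/\overline r(b,a),\overline r(a,b)]$ is admissible. This interval contains a fixed neighbourhood of $1$.

Fix $C_1>\max(C_0,\sup\overline r)$. For $a,b\ge1$ and $H<A_0$, the Beta laws involved give uniformly positive probability to odds more than $2C_1$ times the observed odds, and likewise to odds less than $1/(2C_1)$ times them. Let $g$ equal $R$ on one of these events and $1$ elsewhere, and let $\boldsymbol\alpha\to0$. For large $R$, the priors of $\underline P_2$ thus approximate all ratios in $[1/C_1,C_1]$ at these counts. Fix such an $R$.

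It remains to approximate $P^B$ at a sample with $H\ge A_0$, by priors whose predictions lie in $\mathcal K(\boldsymbol m)$ for every $\boldsymbol m$. Take $\mu$ from Lemma 7, and $\epsilon,\delta>0$. Give $u=\theta_B$ the proper prior proportional to
$$u^{|B|\delta}(1-u)^{|B^c|\delta}\,d(\mu+\epsilon\mathcal L).$$
Split the mass within $B$ and within $B^c$ by independent Dirichlet vectors with all parameters $\delta$. The prediction at $\boldsymbol m$ is proportional to
$$(\boldsymbol m+\delta)(I_{B^c}+rI_B),\qquad r=r_{\mu+\epsilon\mathcal L}(a+|B^c|\delta,\ b+|B|\delta). \tag{11}$$

Fix $\epsilon$. As $n\to\infty$ we have $r\to1$, uniformly in $b$ and in $\delta\le1$. Along frequencies with an interior limit this follows from concentration of the posterior. Along frequencies tending to $0$ or $1$ it follows because the density is constant outside a bounded interval.

At each of the finitely many remaining count vectors, $r$ tends to an interior point of the admissible interval as $\delta\to0$. Indeed, adding $\epsilon\mathcal L$ moves any ratio other than $1$ strictly towards $1$, and when $ab=0$ all positive ratios are admissible.

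So there is a $t>0$ such that $(r-t)/(1-t)$ is admissible for all $\boldsymbol m$ and all small $\delta$. The vector in (11) equals
$$\boldsymbol m\bigl((1-t)I_{B^c}+(r-t)I_B\bigr)+t\bigl(\boldsymbol m+\delta(I_{B^c}+rI_B)/t\bigr),$$
and for small $\delta$ both terms lie in $\mathcal K(\boldsymbol m)$. Letting $\delta\to0$ and then $\epsilon\to0$ recovers $P^B$ at the chosen sample. All these priors give positive probability to every sample. □

### Proof of Theorem 5

We have $\varepsilon_1>0$. Let $n\ge2$, and suppose that $\varepsilon_1,\dots,\varepsilon_{n-1}>0$. Apply the limiting argument from the proof of Proposition 1 to the path from $(0,1)$ to $(0,n)$, now approaching the lower bound. It yields a de Finetti measure with $q(0,n)=\varepsilon_n$ and $q(0,n-1)\ge\varepsilon_{n-1}$. Ratios of successive moments are non-decreasing, so $\varepsilon_n\ge\varepsilon_{n-1}$.

Hence $\varepsilon_n\uparrow\varepsilon>0$ and $\varphi_\infty(x)=\varepsilon x$. Letting $x\to0$ in (3) gives $\varepsilon=1$. So $d_n:=1-\varepsilon_n$ decreases to zero, and we must show that $d_n=O(n^{-1/2})$.

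**Lemma 8** *There is a $\delta_0>0$ such that, if $0<\delta\le\delta_0$ and $n^{-1/2}\le d_n\le\delta^8$, then $d_j>d_n(n/j)^{1/2-3\delta}$ for some $j$ with $(1-\delta)n\le j<n$.*

*Proof.* Suppose not. Let $m_0$ have size $n$ and frequency $x=\lceil\delta^6n\rceil/n$. Then $\overline q(m_0)=x+e$, where $e=d_n(1-x)$. We have
$$e/x\le\delta^2,\qquad M:=ne^2/x\ge c\delta^{-6}.$$
Use a block of length $\ell=\lfloor\delta n\rfloor$ and frequency $\xi=x+\lambda e$, where $\lambda=\frac12-2\delta+O(\delta^7)$. This is possible with integer counts, because $1/(\ell e)=O(\delta^7)$.

At size $j=n-\ell+i$, put $T=n/j$. The expected frequency of $M_i$ is $x_j=\xi-\lambda eT$. The expected bounds are $t_-=x_j-d_jx_j$ and $t_+=x_j+d_j(1-x_j)$. Since $d_n\le d_j\le d_nT^{1/2-3\delta}$, for small $\delta$ we get
$$0\le\frac{t_+-\xi}e\le1-\lambda-\frac\delta2(T-1),\qquad 0\le\frac{\xi-t_-}e\le\frac12 .$$
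By comparison, $(\overline q(m_0)-\xi)/e=1-\lambda$. For $|t-\xi|\le e$ we have $\partial_t\mathrm{KL}(\xi\|t)=(1+O(\delta^2))(t-\xi)/x$. Therefore $\max_\pm\Delta(\xi,t_\pm)\le-c\delta(T-1)e^2/x$. The sum of these terms over $i$ is at most $-c\delta^3M$.

We next bound the effect of fluctuations. Both random bounds $t$ at $M_i$ lie in $[x/4,4x]$. The hypergeometric variance formula gives $\operatorname{Var}t\le Cx/n\le Ce^2$ and $\operatorname{Var}\xi_i\le Cx/(\ell-i)$. Moreover,
$$|\partial_y\Delta(y,t)|\le C|t-\overline q(m_0)|/x,\qquad|\partial_t\Delta(\xi,t)|\le C|t-\xi|/x.$$
By the Cauchy–Schwarz inequality,
$$E|\Delta(\xi_i,t)-\Delta(\xi,Et)|\le\frac{Ce}{\sqrt{x(\ell-i)}}.$$
These errors sum to at most $C\sqrt{\delta M}$. So (2) implies $\delta^5M\le C$, which contradicts $M\ge c\delta^{-6}$ for small $\delta$. □

We apply the lemma twice. If $n^{1/4}d_n$ were unbounded, there would be arbitrarily large $n$ at which it exceeds $1$ and all its earlier values. This contradicts the lemma with $\delta=\min(\delta_0,1/12)$. So $d_n=O(n^{-1/4})$.

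We may now take $\delta=n^{-1/40}$ for large $n$. Suppose that $\sqrt n\,d_n\exp(120n^{-1/40})$ is unbounded. At a large $n$ where it exceeds all its earlier values, we have $d_n\ge n^{-1/2}$, and for $j<n$,
$$d_j\le d_n(n/j)^{1/2}\exp\bigl(-120(j^{-1/40}-n^{-1/40})\bigr)\le d_n(n/j)^{1/2-3\delta}.$$
This contradicts the lemma again. So $d_n=O(n^{-1/2})$, and $s_n=nd_n/(1-d_n)=O(\sqrt n)$. □

### Proof of Theorem 6

Only large arguments of $S$ matter. So we may assume that $\frac d{dt}\log S(e^t)$ stays in a compact subinterval of $(0,\frac12)$. Write $E_{a,b}$ for expectation when $U$ has density $u^{b-1}(1-u)^{a-1}/\mathrm B(a,b)$.

**Lemma 9** *There is an $r_0$ such that, for all integers $a_0\ge2$ and $b_0\ge r_0$, some positive Lipschitz function $g$ on $[0,1]$ satisfies $(1-u)g'\ge-g$ and*
$$E_{a,b}[Ug'(U)]\le S(a+b)\,E_{a,b}[g(U)]\quad\text{for all integers }a\ge2,\ b\ge1, \tag{12}$$
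*with equality at $(a_0,b_0)$.*

**The lemma implies the theorem.** Take $r\ge r_0$ with $S(r)\ge2$. Fix $\mathscr X$ with $k+1\ge2$ elements, a category $v_*$, and a count vector $\boldsymbol m^0$ of size $n_0$. We need priors that satisfy
$$p(v|\boldsymbol m)\ge m_v/(n+s_n)\quad\text{for all }v\text{ and all }\boldsymbol m\ne0, \tag{13}$$
and that approach equality at $\boldsymbol m^0$ for all $v\ne v_*$. Such priors dominate (5) and approximate all its extreme points.

Use the Dirichlet prior with parameter $r$ at $v_*$ and $\delta\le1/k$ elsewhere. If all observations in $\boldsymbol m^0$ equal $v_*$, or $n_0=0$, it suffices to let $\delta\to0$. Otherwise reweight this prior by $g(\theta_{v_*})+\epsilon$, with $g$ from the lemma for
$$(a_0,b_0)=(n_0-m^0_{v_*}+1,\ m^0_{v_*}+r).$$
At $\boldsymbol m$, put $A=n-m_{v_*}+k\delta$, $B=m_{v_*}+r$ and $q=p(v_*|\boldsymbol m)$. Integrating the derivative of $u^B(1-u)^A(g+\epsilon)$ gives
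$$(B+\sigma)(1-q)=Aq,\qquad \sigma=\frac{E_{A+1,B}[Ug'(U)]}{E_{A+1,B}[g(U)+\epsilon]}.$$
For $v\ne v_*$ it follows that $p(v|\boldsymbol m)=(m_v+\delta)/(n+k\delta+r+\sigma)$.

So (13) holds for these $v$ provided that $k\delta+\sigma\le S(n+r+1)$ whenever $m_{v_*}<n$. For large $n$ this is true because $\sigma$ is bounded. For the finitely many other $\boldsymbol m$ it is true for small $\delta$, because $\epsilon>0$ makes (12) strict.

The same integration, with $(1-u)g'\ge-g$, gives $B(1-q)\le(A+1)q$. Hence $q\ge B/(n+r+2)$, which is (13) for $v_*$. Finally, equality in (12) gives the required limit at $\boldsymbol m^0$ as $\delta\to0$ and then $\epsilon\to0$.

**Proof of Lemma 9.** For a Lipschitz function $G$, put $n=a+b$ and
$$D=E_{a,b}[UG'(U)],\qquad F=E_{a,b}[G(U)],\qquad\Psi=D/S(n)-F.$$
If $\Psi$ attains its maximum over the integers $a\ge2$, $b\ge1$ at $m_0=(a_0,b_0)$, then $g=\Psi(m_0)+G$ satisfies (12), with equality at $m_0$.

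Suppose the lemma fails along a sequence of points with $b_0\to\infty$. We obtain a contradiction by constructing $G$ along a subsequence. Put
$$n_0=a_0+b_0,\qquad S_0=S(n_0),\qquad n=e^\tau n_0,\qquad\eta=S_0\sqrt{a_0/(n_0b_0)}.$$
Then $S(n)/S_0\to e^{\gamma\tau}$ locally in $C^2$. After passing to a subsequence we are in one of the three cases below.

In each case we extend $\Psi$ to real arguments, and tune $G$ so that $m_0$ is an exact stationary point. Two standard facts are used. Locally bounded holomorphic functions that converge at real arguments converge with all derivatives (Vitali's theorem). Also, a non-degenerate zero of a map persists under perturbations that are small in $C^1$.

**Case 1: $a_0$ is constant.** For $k,\kappa>0$ put $p=k+\gamma$. With $y=n_0(1-u)$, define $G$ by $G(0)=0$ and
$$uG'(u)=y^k(p+1-p\kappa y)\,I_{\{y\le\log n_0\}}.$$
Then $|G|$ and $(1-u)|G'|$ are $o(1/S_0)$, uniformly. For fixed $a$, the variable $n(1-U)$ tends to a Gamma variable with shape $a$. By dominated convergence, which applies to $D$ and $S_0F$ also for complex $\tau$ near the real axis,
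$$S_0\Psi\to\frac{\Gamma(a+k)}{\Gamma(a)}e^{-p\tau}\bigl(p+1-p\kappa(a+k)e^{-\tau}\bigr)$$
locally in $C^2$. The limit has a unique, non-degenerate maximum in $\tau$, at $e^\tau=\kappa(a+k)$. Its value there is $\kappa^{-p}e^{j(a)}$, where
$$j(a)=\log\Gamma(a+k)-\log\Gamma(a)-p\log(a+k).$$

The integral formula for the digamma function gives
$$(a+k)j'(a)=\int_0^\infty e^{-t}\,w\Bigl(\frac t{a+k}\Bigr)dt-p,\qquad w(y)=\frac{e^{ky}-1}{1-e^{-y}}.$$
Since $w$ is strictly increasing, this expression is strictly decreasing in $a$. At $a=a_0$ it tends to $-\gamma$ as $k\to0$, and to $+\infty$ as $k\to\infty$. Choose $k$ with $j'(a_0)=0$. Then $a_0$ is the unique maximiser of $j$. Next choose $\kappa\to1/(a_0+k)$ so that $\partial_\tau\Psi(m_0)=0$ exactly.

The function $uG'$ is bounded above, and is positive only for bounded $y$. Markov's inequality for $1/(1-U)$ therefore gives
$$S_0\Psi\le C\frac{S_0}{S(n)}\min\Bigl\{1,\frac{e^\tau}{a-1}\Bigr\}+o(1).$$
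This excludes large $|\tau|$ and large $a$. On the remaining range, uniform convergence and concavity near $\tau=0$ show that $m_0$ is eventually the maximiser. As $\Psi(m_0)\asymp1/S_0$, the function $g$ is positive and $(1-u)g'\ge-g$.

**Preparation for the other cases.** From now on $G$ is the distribution function with density $u^{\beta-1}(1-u)^\alpha/\mathrm B(\alpha+1,\beta)$, where $\alpha,\beta\ge1$. It is increasing, so we only need $\Psi$ to have a positive maximum at $m_0$. Put
$$K=\alpha+\beta,\qquad s=\frac{n\beta-bK}{n+K},\qquad\omega(z)=z-\log(1+z),\qquad H(a,b)=\frac{ab}{a+b}.$$
By Stirling's formula,
$$D=\frac{\mathrm B(a+\alpha,b+\beta)}{\mathrm B(a,b)\,\mathrm B(\alpha+1,\beta)}\asymp\sqrt{\frac{\beta K}{2\pi\alpha}\,\frac{H(a,b)}{H(a+\alpha,b+\beta)}}\;e^{-I}, \tag{14}$$
where
$$I=J+a\,\omega(-s/a)+\alpha\,\omega(s/\alpha),\qquad J=b\,\omega(s/b)+\beta\,\omega(-s/\beta).$$
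The ratio of the two sides of (14) tends to one when all four parameters tend to infinity, also in a complex sector. We have $I\ge J\ge0$, and $I$ is convex in $b$ at fixed $n$.

Stirling's formula also shows that $\sqrt{u(1-u)}$ times the density of $U$ is at most $C\sqrt n$. Since $\int u(1-u)^{-1}dG=\beta/\alpha$, we obtain
$$D\le C\sqrt{\beta/\alpha}\,\min\{\sqrt n,\ \sqrt K\,e^{-I}\}. \tag{15}$$

**Case 2: $a_0\to\infty$ and $\eta\to\eta_\infty<\infty$.** With $\sigma^2=H(a_0,b_0)\to\infty$, put
$$(a,b)=e^\tau(a_0-x\sigma,\ b_0+x\sigma),\qquad(\alpha,\beta)=\kappa(a_0-y\sigma,\ b_0+y\sigma).$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. By (14) and the normal approximation to Beta laws,
$$\eta\Psi\to\frac{\phi(z)}{A(\tau)}-\eta_\infty\Phi(z),\qquad z=\frac{x-y}{\sqrt{e^{-\tau}+1/\kappa}},\quad A(\tau)=e^{\gamma\tau}\sqrt{e^{-\tau}+1/\kappa}.$$
For complex parameters near real ones, Stirling's formula gives $|\mathrm B(a,b)|\asymp\mathrm B(\operatorname{Re}a,\operatorname{Re}b)$, and similarly for $(\alpha+1,\beta)$. So $F$ stays bounded there, and the convergence holds locally in $C^2$ in all four variables.

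For fixed $\tau$, the limit has a unique, positive, non-degenerate maximum at $z=-\eta_\infty A(\tau)$. Its value is strictly decreasing in $A$. The function $\log A$ has positive second derivative, and is minimal where $\kappa e^{-\tau}=2\gamma/(1-2\gamma)$. So the limit has a unique non-degenerate maximum in $(x,\tau)$, whose position is a diffeomorphic function of $(y,\kappa)$. We can therefore choose convergent parameters $(y,\kappa)$ that put the limiting maximum at the origin and make $\nabla\Psi(m_0)=0$ exactly.

By (15),
$$\eta\Psi\le C\frac{S_0}{S(n)}\min\{e^{\tau/2},e^{-I}\}.$$
This excludes large $|\tau|$. For bounded $\tau$ it also excludes large $|x|$, since $I$ is convex in $x$ and tends locally to $z^2/2$. Uniform convergence on the remaining range, and concavity near the origin, finish this case.

**Case 3: $\eta\to\infty$.** Now $b_0=o(S_0^2)$ and $S_0^2=o(n_0)$. We may assume that $S_0/b_0\to\rho\in[0,\infty]$. Put
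$$K=\kappa n_0,\qquad\beta=\kappa b_0+\lambda(1+\kappa)S_0,\qquad b=e^\tau(b_0+xS_0).$$
Then
$$s=S_0\hat s,\qquad\hat s=\frac{e^\tau[\lambda(1+\kappa)-\kappa x]}{e^\tau+\kappa}.$$
We first work near $(x,\tau)=(0,0)$, $\lambda=1$ and $\kappa=\kappa_*$, where
$$\gamma(1+1/\kappa_*)=1-\chi(\rho),\qquad\chi(z)=\frac1{\log(1+z)}-\frac1z=\int_0^1\frac{(1+z)^t-1}{z}\,dt.$$
The integral shows that $\chi$ decreases from $\chi(0)=\frac12$ to $\chi(\infty)=0$.

*(a) The factor $Y=1-S(n)F/D$.* The recurrence for incomplete Beta functions gives $F(a,b)-F(a+1,b)=D(a+1,b)/n$. Summing over $a$,
$$\frac FD=\sum_{j\ge0}\frac1{n+j}\prod_{i=0}^j(1-\zeta_i),\qquad\zeta_i=\frac{s(n+K)+i\beta}{(a+i)(n+K+i)}.$$
On a small fixed complex neighbourhood, the $\zeta_i$ tend uniformly to zero, have small argument, and satisfy $|\zeta_i|\ge cS_0/(n_0+i)$. So the products are bounded by $(1+j/n_0)^{-cS_0}$. The series is thus holomorphic on this neighbourhood, even where $b\le0$. Its terms with $j>Mn_0/S_0$ contribute $O(e^{-cM}/S_0)$.

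For $i\le Mn_0/S_0$ we have $\zeta_i\sim s/n$, because $\beta=o(S_0^2)$. Hence $S_0F/D\to1/\hat s$, and
$$Y\to Y_\infty=1-e^{\gamma\tau}/\hat s\quad\text{in }C^2.$$

*(b) The factor $D/S(n)$.* If $\rho<\infty$, put $L=S_0^2/b_0$ and $W=L^{-1}\log(S(n)/D)$. By (14), $LW=J+O(S_0^2/n_0+\log L)$. So $W$ converges in $C^2$ to
$$W_\infty=\hat s^2\Bigl[\frac{\Omega(\rho\hat s/\hat b)}{\hat b}+\frac{\Omega(-\rho\hat s/\hat\beta)}{\hat\beta}\Bigr].$$
Here $\Omega(z)=\omega(z)/z^2$ with $\Omega(0)=\frac12$, $\hat b=e^\tau(1+\rho x)$ and $\hat\beta=\kappa+\rho\lambda(1+\kappa)$.

If $\rho=\infty$, put $L=S_0\log(S_0/b_0)$. Define $LW$ as $\log(S(n)/D)$ with its term $\log\Gamma(b)$ replaced by the tangent line at $b_0$. By convexity, this replacement can only lower the value. Stirling's formula gives
$$LW=(b-b_0)\log(b_0/S_0)+O(S_0),$$
with the same estimate for complex arguments apart from the term $\log S(n)$. So $W\to W_\infty=-xe^\tau$ in $C^2$.

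In both situations $L\to\infty$. Where $b>0$, the sign of $\Psi$ is that of $Y$. Where also $Y>0$, we have $\Psi\le Ye^{-LW}$, with equality at the origin.

*(c) The limiting problem.* Let $\lambda=1$. Then $\hat s\ge e^{\gamma\tau}$ if and only if $x\le x(\tau)$, where
$$x(\tau)=\bigl(1+\kappa-e^{\gamma\tau}-\kappa e^{(\gamma-1)\tau}\bigr)/\kappa$$
has negative second derivative. The curve $x=x(\tau)$ is the zero set of $Y_\infty$. Both $Y_\infty$ and $W_\infty$ have negative $x$-derivative where $\hat s>0$.

Let $0<\rho<\infty$. On the interval where $1+\rho x(\tau)>0$, put $z=\rho e^{\gamma\tau}/\hat b$ along the curve. Using $\partial_bJ=-\log(1+s/b)$ and $\partial_nJ=s/n$, we find
$$\frac d{d\tau}W_\infty(x(\tau),\tau)=e^{\gamma\tau}\frac{\log(1+z)}\rho\Bigl[\chi(z)-1+\gamma(1+e^\tau/\kappa)\Bigr], \tag{16}$$
$$\frac d{d\tau}\frac1z=\frac{1-\gamma}z+1-\gamma(1+e^\tau/\kappa).$$
The bracket in (16) therefore has positive derivative while $\gamma(1+e^\tau/\kappa)\le1$, and it is positive afterwards. For $\rho=0$, (16) holds by continuity, and its bracket is $\gamma(1+e^\tau/\kappa)-\frac12$. For $\kappa=\kappa_*$ the bracket vanishes at $\tau=0$. So the origin is the unique minimiser of $W_\infty$ on the curve, and the minimum is non-degenerate.

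If $\rho=\infty$, the derivative along the curve at the origin is $\gamma(1+1/\kappa)-1$. For $\kappa=\kappa_*$ we have $x(0)=x'(0)=0$ and $x(\tau)<0$ elsewhere, which gives the same conclusion.

For every $\rho$, the derivative along the curve at the origin has a simple zero at $\kappa_*$. Also $Y_\infty(0,0)=1-1/\lambda$.

*(d) An exact local maximum.* By the last two observations, we can choose $(\kappa,\lambda)\to(\kappa_*,1)$ to solve, at the origin,
$$Y=\frac{\partial_xY}{L\,\partial_xW},\qquad\partial_\tau W-\frac{\partial_xW\,\partial_\tau Y}{\partial_xY}=0 .$$
Then $Y_0:=Y(0,0)$ is positive and of order $1/L$. At the origin $\nabla W=\nu\nabla Y$, where $\nu=1/(LY_0)$ has a positive limit.

By (c), the limiting Hessian of $W-\nu Y$ is positive along the tangent to the curve. As in the usual augmented Lagrangian argument, $W-\nu Y+C(Y-Y_0)^2$ is then convex on a fixed ball, for a large constant $C$. Its gradient vanishes at the origin. With $t=Y/Y_0-1$, we get, wherever $b>0$ and $Y>0$ in this ball,
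$$\log\frac{\Psi}{\Psi(m_0)}\le-L\bigl[W-W(0,0)-\nu(Y-Y_0)\bigr]-\omega(t)\le CL(Y-Y_0)^2-\tfrac14\min(t^2,|t|).$$
Now $L(Y-Y_0)^2=Y_0t^2/\nu=|Y-Y_0||t|/\nu$. So the right-hand side is non-positive on a smaller fixed ball. On that ball $\Psi$ has a positive maximum at $m_0$.

*(e) The maximum is global.* Suppose that, along a subsequence, some lattice points have $\Psi(a,b)>\Psi(m_0)$. We may take them to maximise $\Psi$ for their value of $n$. By (d), it suffices to show that their coordinates $(x,\tau)$ tend to the origin.

With $\Psi(n,0):=0$, the incomplete Beta recurrence at fixed $n$ gives
$$\Psi(a,b)-\Psi(a+1,b-1)=\frac{D(a,b)}{a(b-1+\beta)}\Bigl[\frac{a\beta-(b-1)\alpha}{S(n)}-(a+\alpha)\Bigr].$$
At our points the bracket is non-negative. In particular $S(n)\le n\beta/\alpha$. If $n\le n_0$, this implies
$$S(n)\ge\frac{S(n)^2}{n}\frac\alpha\beta\ge\frac{S_0^2}{n_0}\frac\alpha\beta\to\infty.$$
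So $S(n)\to\infty$ in any case. The bracket also gives $(n+K)s=a\beta-b\alpha\ge(a+\alpha)(S(n)-1)>0$. Thus $b/a<\beta/\alpha\to0$, and
$$s\ge(1-o(1))\,S(n). \tag{17}$$

Let $\rho=\infty$. Since $s\le n\beta/(n+K)\le CS_0\min(1,e^\tau)$, (17) bounds $\tau$, and then $x$. Every limit point satisfies $0\le x\le x(\tau)$, so it is the origin.

Let $\rho<\infty$. Since $b+s\le n\beta/K$,
$$J\ge\frac{s^2}{2(b+s)}+\frac{s^2}{2\beta}\ge cL\,\hat s^2(1+e^{-\tau}).$$
On the other hand, (15) gives $\log\Psi\le-J+|\tau|/2$, and $\log\Psi(m_0)=-(W_\infty(0,0)+o(1))L$. By (17), $\hat s^2(1+e^{-\tau})\ge ce^{c|\tau|}$. Hence $\tau$ and $\hat s$, and therefore $x$, are bounded. Every limit point satisfies
$$1+\rho x\ge0,\qquad x\le x(\tau),\qquad W_\infty(x,\tau)\le W_\infty(0,0),$$
with $W_\infty$ extended continuously to $\hat b=0$. By (c), only the origin satisfies these conditions. This completes the proofs of Lemma 9 and Theorem 6. □
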